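\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Threshold for the Existence and Efficiency\\ of Nash Equilibria in Online Mixtures of Proprietary Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Tavakoli, Emerson and Kratsios synchronize a mixture of black-box forecasters through the feedback Nash equilibrium of a linear-quadratic game. Their main theorem assumes that a coupled Riccati recursion never becomes singular. Its proof needs features without memory, and it does not bound the cost of the equilibrium.

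We replace the solvability assumption by an optimal condition on one number, the \emph{leverage} $\Lambda$, which is computed without solving the game. If $\Lambda\le L<\frac32+\log 2$, then the game has a unique subgame-perfect equilibrium, given in closed form, and each agent pays at most an explicit multiple $K(L)$ of the cooperative optimum. This holds for any number of agents, any dimensions, and encoders with arbitrary memory. Both the threshold $\frac32+\log 2$ and the whole function $K$ are best possible, even for deterministic scalar encoders. We also determine the positive mixture weights for which no condition on the encoders is needed, and show that a ridge penalty of order $T^2$ is necessary and sufficient to guarantee an equilibrium on an undiscounted window of length $T$.
\end{abstract}

\section{Introduction}

A user who combines several proprietary forecasters can choose how to weight their outputs but cannot retrain their encoders. \citet{YTEK} model this as a dynamic game. Each agent controls the linear readout of its own encoder, and pays for the error of the mixture plus a ridge penalty. Their re-synchronization theorem states that, \emph{if} a system of coupled Riccati equations has a solution, then the game has a unique feedback Nash equilibrium.

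That hypothesis asks for a non-symmetric matrix to be invertible at every step of a backward recursion, and the matrix depends on the equilibrium at all later steps. It therefore gives no advance guidance on the choice of ridge penalty or window length. Nor can it be deleted: we show that an equilibrium can fail to exist with two agents, two time steps and scalar features. This paper asks what the hypothesis can be replaced with.

\paragraph{Main Contribution}
We compare the agents with a cooperative planner, whose Riccati recursion is always solvable. The leverage $\Lambda$ adds up how strongly each action can move the planner's future cost. Below the threshold
\[
\Lambda_\star=\tfrac32+\log 2=2.193\ldots
\]
the equilibrium exists, is unique, is computed by uniformly invertible linear systems, and costs each agent at most an explicit multiple of the planner's optimum (Theorem~\ref{thm:main}). No independence over time or between agents is assumed. Neither the threshold nor the multiple can be improved (Theorem~\ref{thm:sharp}).

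\paragraph{Secondary Contributions}
When the server holds its weights fixed, we give existence results for windows of any length. For positive weights, an equilibrium exists for all deterministic encoders exactly when the weights are fixed and the target is scalar (Theorem~\ref{thm:fixed}). For normalized pre-trained encoders, the critical ridge penalty has order $T^2$ (Corollary~\ref{cor:explicit} and Proposition~\ref{prop:T2}). For memoryless encoders, the setting of the earlier proof, solvability fails for only finitely many scalings of the penalty (Corollary~\ref{cor:generic}). Corollary~\ref{cor:esn} covers echo-state networks.

\paragraph{Organization of the Paper}
Section~\ref{s:setting} defines the game, Section~\ref{s:main} states the main results, and Section~\ref{s:cases} applies them to three classes of encoders. The proofs are in Appendix~\ref{s:proofs}.

\subsection{Related Work}

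The closest work is \citet{YTEK}, to whom the model and the equilibrium formula for memoryless features are due. Its successor \citep{MEMOA} studies large populations under a different objective, which combines individual tracking with consensus.

\paragraph{Existence in Linear-Quadratic Games}
The reduction of feedback equilibria to stagewise linear systems is classical \citep[Corollary 6.1 and Remark 6.5]{BO}. \citet{SHK} point out the lack of conditions on the data which guarantee that these systems are solvable. Sufficient norm conditions in continuous time go back to \citet{PMC}. \citet{VLM} examine the symmetric part of the stage matrix in a robust discrete-time game, and \citet{WLM} treat open-loop equilibria with random coefficients. A shared state cost with private control costs gives a potential game in open-loop strategies, but generally not in feedback strategies \citep{HSPK}. Thus minimizing a potential does not settle our question, even when all agents discount alike. We know of no earlier sharp threshold for these games.

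\paragraph{Efficiency of Equilibria}
\citet{BZ} study the price of anarchy in differential games. Our one-step estimate adds a multiple of the first-order conditions to a cost comparison, which is the idea of local smoothness \citep{RS}. Propagating a multiplicative bound on value functions is the idea of relaxed dynamic programming \citep{LR}. The constant $8$ in Lemma~\ref{lem:step} is a form of the lower bound on symmetrized products of positive matrices \citep{Strang}. Here the efficiency bound also yields existence at the preceding time, and we construct games for which the accumulated bound is asymptotically exact.

\subsection{Notation and Conventions}
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. Logarithms are natural. The window consists of the times $t=0,\dots,T-1$.

\section{The Proprietary Federated Setting with Memory}\label{s:setting}

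\paragraph{The Agents - Encoders with Linear Readouts}
Agent $i\in\{1,\dots,N\}$ has features $Z^i_t\in\R^{d_y\times d_z}$, produced for instance by an encoder $Z^i_t=\varphi^i(x_{[0:t]},Z^i_{t-1},\epsilon^i_t)$. It chooses $\beta^i_t\in\R^{d_z}$ and predicts
\[
\hat Y^i_{t+1}=\hat Y^i_t+Z^i_t\beta^i_t .
\]

\paragraph{The Server - Mixture Weights}
The server approximates the target $y_{t+1}$ by $\sum_jw^j_t\hat Y^j_{t+1}$. As in \citet{YTEK}, the agents take the weights as given. Our existence results allow signed weights and do not use the normalization $\sum_jw^j_t=\eta>0$. Our counterexamples respect it.

\paragraph{The Information Constraint}
Let $h_t=(\omega_0,\dots,\omega_t)$ be the public history at time $t$. It is generated by Borel transition kernels on standard Borel spaces, which the agents do not influence. Let $\E_t$ be the expectation given $h_t$ defined by these kernels. Statements about random quantities are meant at every history. We assume only that
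\begin{quote}
$Z^i_t$, $w_t$ and $y_{t+1}$ are Borel functions of $h_{t+1}$, the weights and targets are bounded, and $\E_t\|Z^i_t\|^2<\infty$.
\end{quote}
The features are \emph{observed} if $Z_t=(Z^i_t)_i$ is a function of $h_t$. The data are \emph{memoryless} if the law of $(Z_t,w_t,y_{t+1})$ given $h_t$ does not depend on $h_t$. Deterministic data have both properties. The proof in \citet{YTEK} treats the memoryless case, with deterministic weights and targets.

\paragraph{The Game}
A strategy chooses $\beta^i_t$ as a Borel function of $(h_t,\hat Y_{[0:t]})$. Given $\alpha_i\ge0$ and $\gamma_i>0$, the cost of agent $i$ from time $t$ is
\begin{equation}\label{eq:cost}
J_{i,t}=\E_t\sum_{s=t}^{T-1}e^{\alpha_i(s-t)}\Big[\Big\|y_{s+1}-\sum_jw^j_s\hat Y^j_{s+1}\Big\|^2+\gamma_i\|\beta^i_s\|^2\Big].
\end{equation}
Thus $J_{i,0}$ is the objective of \citet{YTEK} times the constant $e^{\alpha_i(T-1)}$. An \emph{equilibrium} is a strategy profile under which, at every $t$ and every $(h_t,\hat Y_{[0:t]})$, each $J_{i,t}$ is finite and cannot be lowered by agent $i$ alone. A feedback Nash equilibrium is one that depends on past predictions only through $\hat Y_t$.

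Put $\xi_t=(\hat Y^1_t,\dots,\hat Y^N_t,1)\in\R^{Nd_y+1}$ and $b^i_t=\sqrt{\gamma_i}\,\beta^i_t$. Let $B^i_t\in\R^{(Nd_y+1)\times d_z}$ equal $Z^i_t/\sqrt{\gamma_i}$ in the rows of $\hat Y^i$ and zero elsewhere. With $B_t=[B^1_t,\dots,B^N_t]$ we have $\xi_{t+1}=\xi_t+B_tb_t$. The squared error of the mixture is $\xi_{t+1}^\top Q_t\xi_{t+1}$, where
\[
Q_t=[w^1_tI,\dots,w^N_tI,-y_{t+1}]^\top[w^1_tI,\dots,w^N_tI,-y_{t+1}].
\]

\section{Main Results}\label{s:main}

We first solve the cooperative problem and use it to define the leverage. We then turn to the agents.

\subsection{The Cooperative Benchmark}

Let $\bar\alpha=\max_i\alpha_i$. The planner chooses all the readouts and pays
\[
J_{\star,t}=\E_t\sum_{s=t}^{T-1}e^{\bar\alpha(s-t)}\big[\xi_{s+1}^\top Q_s\xi_{s+1}+\|b_s\|^2\big].
\]
The following is standard.

\begin{proposition}[Planner: Optimal Cost]\label{prop:planner}
The minimum of $J_{\star,t}$ is $\xi_t^\top M(t)\xi_t$, where $M(T)=0$ and, with $R=Q_t+e^{\bar\alpha}M(t+1)$,
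\[
M(t)=\E_t[R]-\E_t[RB_t]\big(I+\E_t[B_t^\top RB_t]\big)^{-1}\E_t[B_t^\top R].
\]
Moreover, $0\preceq M(t)\preceq\E_t\sum_{s=t}^{T-1}e^{\bar\alpha(s-t)}Q_s$.
\end{proposition}

Define the \emph{leverage} of an action, of a time step, and of the window by
\begin{equation}\label{eq:leverage}
\ell^i_t=e^{\bar\alpha}\big\|\E_t[B^{i\top}_tM(t+1)B^i_t]\big\|,\qquad
\ell_t=\sum_i\ell^i_t+\frac13\max_i\ell^i_t,\qquad
\Lambda=\sum_{t=0}^{T-1}\ell_t .
\end{equation}
The effect of an action on the current error is not counted, and may be arbitrarily large. Effects that the planner can later repair cheaply count for little. The maximum in \eqref{eq:leverage} accounts for an agent's own ridge penalty, and is negligible when leverage is spread over many agents.

\subsection{Existence and Efficiency of Client-Side Behaviour}

The agents' Riccati system is $P_i(T)=0$ and
\begin{equation}\label{eq:riccati}
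P_i(t)=G_i(t)^\top G_i(t)+\E_t\big[(I+B_t\bG(t))^\top R_i(t)(I+B_t\bG(t))\big],
\end{equation}
with the matrices of Table~\ref{tab:matrices}. We call it \emph{solvable} if every $\bA(t)$ is invertible and $P_i(t)$ is bounded over histories for $t\ge1$. For memoryless data the $P_i(t)$ are deterministic, so boundedness is automatic.\footnote{With deterministic weights and targets, \eqref{eq:riccati} is then a rescaling of the system for $(P_i,S_i)$ in \citet{YTEK}, once the term $\widehat{\bA}(t)$ in their two recursions is given the factor $e^{-\alpha_i(T-1-t)}$ which their dynamic programming equation produces.}

\begin{table}[ht]
\centering
\caption{The matrices in System \eqref{eq:riccati}.}\label{tab:matrices}
\begin{tabular}{ll}
\toprule
\textbf{Matrix}&\textbf{Definition}\\
\midrule
$R_i(t)$&$Q_t+e^{\alpha_i}P_i(t+1)$\\[2pt]
$\bA(t)$&$I+\big[\E_t[B^{i\top}_tR_i(t)B^j_t]\big]_{i,j=1}^N$\\[2pt]
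$\bC(t)$&the matrix with block rows $\E_t[B^{i\top}_tR_i(t)]$, $i=1,\dots,N$\\[2pt]
$\bG(t)$&$-\bA(t)^{-1}\bC(t)$, with block rows $G_1(t),\dots,G_N(t)$\\
\bottomrule
\end{tabular}
\end{table}

Part (i) of the next proposition is the conditional theorem of \citet{YTEK}, carried over to the present setting by the usual backward induction.

\begin{proposition}[Agents: Reduction to the Riccati System]\label{prop:dp}
\leavevmode
\begin{enumerate}
\item[(i)] If \eqref{eq:riccati} is solvable, the game has exactly one equilibrium, namely
\begin{equation}\label{eq:eqm}
\beta^i_t=\gamma_i^{-1/2}G_i(t)\xi_t,
\end{equation}
and its costs are $J_{i,t}=\xi_t^\top P_i(t)\xi_t$.
\item[(ii)] If the data are deterministic and the recursion reaches a singular $\bA(t)$, there is no equilibrium. In fact, the subgame at time $t$ has none from any $\hat Y_t$ outside an affine hyperplane.
\end{enumerate}
\end{proposition}

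Define the continuous increasing bijection $K:[0,\Lambda_\star)\to[1,\infty)$ by
\[
K(L)=\begin{cases}
e^L,&0\le L\le\log2,\\[2pt]
\Big(1-\sqrt{1-\tfrac12(\Lambda_\star-L)}\Big)^{-1},&\log2\le L<\Lambda_\star .
\end{cases}
\]

\begin{theorem}[Agents: Existence, Uniqueness and Efficiency]\label{thm:main}
Suppose that $\Lambda\le L$ along every history, for some $L<\Lambda_\star=\frac32+\log2$. Then \eqref{eq:riccati} is solvable, $\|\bA(t)^{-1}\|\le2$ for all $t$, and \eqref{eq:eqm} is the unique equilibrium. From every time, history and state, its costs satisfy
\[
J_{i,t}\le K(L)\,\min J_{\star,t},\qquad i=1,\dots,N .
\]
If $T=2$, then solvability, existence and uniqueness already hold when $\sum_i\ell^i_0<8$.
\end{theorem}

\begin{theorem}[Agents: The Constants Are Optimal]\label{thm:sharp}
Fix $\eta>0$. Consider the deterministic games with $d_y=d_z=1$, $\gamma_i=1$, $y\equiv0$ and $\sum_jw^j_t=\eta$.
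\begin{enumerate}
\item[(i)] For $0<L<\Lambda_\star$, the supremum of $J_{i,0}/\min J_{\star,0}$ at equilibrium, over all such games with $\Lambda\le L$, all agents, and all initial states with $\min J_{\star,0}>0$, equals $K(L)$.
\item[(ii)] For every $L>\Lambda_\star$, one such game has $\Lambda\le L$ and no equilibrium.
\item[(iii)] For every $L>8$, one such game has $T=2$, $\sum_i\ell^i_0\le L$ and no equilibrium.
\end{enumerate}
\end{theorem}

These games lie within the original model, so the constants are not a price paid for allowing memory.

\subsection{Fixed Server Weights: Windows of Any Length}

The server can avoid the accumulation of leverage by holding its weights fixed during the window.

\begin{theorem}[Server: Existence at Every Horizon]\label{thm:fixed}
Let $w_t=w$ be deterministic and constant. Then \eqref{eq:riccati} is solvable for every $T$, so that the equilibrium exists and is unique, in each of the following cases.
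\begin{enumerate}
\item[(i)] $d_y=1$, and either the data are memoryless or the features are bounded and observed.
\item[(ii)] The features are bounded and observed, and for some $\sigma>0$ the matrices $S^i_t=(w^i)^2Z^i_tZ^{i\top}_t/\gamma_i$ satisfy
\[
\sum_iS^i_t\succeq\sigma I,\qquad\sum_i\|S^i_t\|\le\tfrac13e^{-2\bar\alpha}\sigma^2\qquad\text{for all }t.
\]
\end{enumerate}
Conversely, fix $N,T\ge2$, any $\alpha_i$ and $\gamma_i$, deterministic targets, and positive deterministic weights with $\sum_jw^j_t=\eta$. If $d_y\ge2$, or if $w_t$ is not constant, then there are deterministic features for which no equilibrium exists.
\end{theorem}

Case (i) extends the familiar solvability of games with a scalar state. Case (ii) concerns \emph{weak} regularization. If $\sum_iS^i_t$ is uniformly positive definite, then (ii) holds after multiplying all the $\gamma_i$ by a small enough constant.

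\section{Use-Cases: Three Classes of Encoders}\label{s:cases}

Bounding the planner's cost by the cost of doing nothing gives a condition on the hyperparameters alone.

\begin{corollary}[An Explicit Bound on the Leverage]\label{cor:explicit}
If the weights are deterministic, $\|w_t\|\le W$, $\|\E_t[Z^{i\top}_tZ^i_t]\|\le\zeta^2$ and $\gamma_i\ge\gamma$ for all $i,t$, then
\begin{equation}\label{eq:explicit}
\Lambda\le\frac{4\zeta^2W^2}{3\gamma}\sum_{k=1}^{T-1}(T-k)e^{\bar\alpha k}.
\end{equation}
\end{corollary}

\subsection{Pre-Trained Deterministic Encoders}

Take $\|Z^i_t\|\le1$, $\alpha_i=0$, $\gamma_i=\gamma$, and weights in the probability simplex. If $\gamma\ge T^2/3$, then $\Lambda\le2$ by \eqref{eq:explicit}, and Theorem~\ref{thm:main} applies. This order cannot be lowered, even for three agents with identical hyperparameters.

\begin{proposition}[A Ridge Penalty of Order $T^2$ Is Necessary]\label{prop:T2}
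There is an absolute constant $c>0$ such that, whenever $T\ge8$ and $0<\gamma\le cT^2$, some deterministic game with $N=3$, $\alpha_i=0$, $\gamma_i=\gamma$, $\|Z^i_t\|\le1$, weights in the simplex and $d_y=d_z=O(T^2)$ has no equilibrium.
\end{proposition}

\subsection{Random Feature Networks}

Here $Z^i_t=\operatorname{ReLU}(a^i_t+\sigma^i_tW^i_t)$ entrywise, where $a^i_t\in\R^{d_y\times d_z}$ and $\sigma^i_t\in\R^{d_y}$ are deterministic and $W^i_t$ is a fresh standard Gaussian row vector, drawn after the agents act. With deterministic weights and targets these data are memoryless, and \eqref{eq:explicit} holds with $\zeta^2=\max_{i,t}(\|a^i_t\|_F^2+d_z\|\sigma^i_t\|^2)$. Above the threshold, a standard algebraic argument still gives existence outside a finite set, though without a bound on the cost.

\begin{corollary}[Memoryless Encoders]\label{cor:generic}
Let the data be memoryless and let $\gamma_i=\theta\gamma^0_i$, with $\gamma_i^0>0$ fixed. For all but finitely many $\theta>0$, System \eqref{eq:riccati} is solvable and the game has a unique equilibrium.
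\end{corollary}

\subsection{Echo-State Agents}

In an echo-state network $Z^i_t$ depends on $Z^i_{t-1}$, so it is generally not independent of $\hat Y_t$. Theorem~\ref{thm:main} allows this.

\begin{corollary}[Echo-State Networks]\label{cor:esn}
Suppose that the activation takes values in $[-1,1]$, the weights are deterministic with $\|w_t\|\le W$, and
\[
\min_i\gamma_i>\frac{4d_yd_zW^2}{3\Lambda_\star}\sum_{k=1}^{T-1}(T-k)e^{\bar\alpha k}.
\]
Then Theorem~\ref{thm:main} applies, whatever the reservoir matrices, the inputs and the noise.
\end{corollary}

For example, the echo-state experiment of \citet{YTEK} on the periodic signal uses $T=3$, $\alpha_i=0.001$, $\gamma_i=10$, $d_y=1$ and $d_z=3$. Then $\Lambda\le1.21\,W^2$. The game has a unique equilibrium on every window with $W^2\le1.8$. If $W\le1$, each agent pays at most $3.5$ times the planner's optimum.

\begin{remark}[Corollary~\ref{cor:generic} Fails with Memory]
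Take a two-step game from the converse part of Theorem~\ref{thm:fixed}, place it at times $1,2$, and put $Z_0=0$. Multiply its features by one standard Gaussian variable $\chi$, revealed at time $1$. Then $\bA(1)$ and $\bC(1)$ are smooth functions of $\tau=\chi/\sqrt\theta$. By the proof of Proposition~\ref{prop:dp}(ii), there are a vector $a$ and an initial state $\xi$ with $a^\top\bA(1)=0$ and $a^\top\bC(1)\xi\ne0$ at $\tau=1$. Any solution of $\bA(1)b=-\bC(1)\xi$ therefore has $\|b\|\ge c/|\tau-1|$ near $\tau=1$, for some $c>0$. Hence $\E_0\|b\|^2=\infty$. For \emph{every} $\theta>0$ there is no equilibrium, even if null sets of histories are ignored.
\end{remark}

\section{Conclusion and Future Work}

The solvability hypothesis in the re-synchronization theorem can be replaced by a leverage bound below $\frac32+\log2$, and by no bound above it. The same condition covers encoders with memory and gives the exact worst-case cost of equilibrium to an agent.

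The sharpness is a worst-case statement, and particular games with larger leverage can have equilibria. The extremal games use many agents and two discount rates. For a common rate, Proposition~\ref{prop:T2} gives the right order, but we have not found the exact constant. We also leave open the endpoint $L=\Lambda_\star$, and the critical penalty when $d_y$ is fixed.

\appendix
\section{Proofs of Propositions and Theorems}\label{s:proofs}

\subsection{Proofs of Propositions \ref{prop:planner} and \ref{prop:dp}}

\begin{proof}[Proof of Proposition~\ref{prop:planner}]
Assume the claim at time $t+1$. Then $R$ is bounded and positive semidefinite. Completing the square gives, for every $\xi\in\R^{Nd_y+1}$,
\begin{equation}\label{eq:bellman}
\xi^\top M(t)\xi=\min_c\Big\{\|c\|^2+\E_t\big[(\xi+B_tc)^\top R(\xi+B_tc)\big]\Big\}.
\end{equation}
The minimizer is linear in $\xi$ and Borel in $h_t$, so this is the planner's value. Taking $c=0$ gives the upper bound.
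\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dp}]
Suppose that a profile satisfies the equilibrium conditions at all times after $t$ exactly when it equals \eqref{eq:eqm} at those times, and that its costs at time $t+1$ are then given by $P_i(t+1)$. With this continuation, the action $b$ at state $\xi$ and time $t$ costs agent $i$
\[
f_i(b)=\|b^i\|^2+\E_t\big[(\xi+B_tb)^\top R_i(t)(\xi+B_tb)\big].
\]
By the induction hypothesis, deviating at later times as well cannot reduce this cost. Since $R_i(t)$ is bounded and positive semidefinite, $f_i$ is finite and strictly convex in $b^i$. The equilibrium conditions at time $t$ are therefore equivalent to
\begin{equation}\label{eq:foc}
b^i+\E_t\big[B^{i\top}_tR_i(t)(\xi+B_tb)\big]=0,\qquad i=1,\dots,N,
\end{equation}
that is, to $\bA(t)b=-\bC(t)\xi$. If $\bA(t)$ is invertible, this means $b=\bG(t)\xi$, and then $f_i(b)=\xi^\top P_i(t)\xi$. Backward induction proves (i).

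For deterministic data, $\bA(t)=I+\bC(t)B_t$. If $a\neq0$ and $a^\top\bA(t)=0$, then $a^\top\bC(t)B_t=-a^\top\ne0$. As the last row of $B_t$ is zero, $a^\top\bC(t)\xi$ is a non-constant affine function of $\hat Y_t$. Equation \eqref{eq:foc} has no solution unless this function vanishes, which proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For $k\ge1$ put
\[
\mu(k)=\min\{k,2\},\qquad
\nu(k)=2\mu(k)-\frac{\mu(k)^2}{k}=\begin{cases}k,&k\le2,\\4-4/k,&k\ge2.\end{cases}
\]
The function $\nu$ is increasing, with values in $[1,4)$. Direct integration gives
\begin{equation}\label{eq:Phi}
\Phi(k):=\int_1^k\frac{\nu(r)}{r^2}\,dr=\begin{cases}\log k,&k\le2,\\\Lambda_\star-2+2(1-1/k)^2,&k\ge2.\end{cases}
\end{equation}
Hence $K=\Phi^{-1}$.

Fix $t$ and $h_t$. For a bounded symmetric random matrix $D$, write $\langle u,v\rangle_D=\E_t[u^\top Dv]$, and $|u|_D^2=\langle u,u\rangle_D$ if $D\succeq0$. Abbreviate
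\[
Q=Q_t,\qquad B=B_t,\qquad\bar M=e^{\bar\alpha}M(t+1),\qquad\bar P_j=e^{\alpha_j}P_j(t+1).
\]
We use two elementary facts. If $-\bar M\preceq D\preceq\bar M$, then $|\langle u,v\rangle_D|\le|u|_{\bar M}|v|_{\bar M}$. Also, $|B^jd|_{\bar M}^2\le\ell^j_t\|d\|^2$ for $d\in\R^{d_z}$, by \eqref{eq:leverage}.

\begin{lemma}[One-Step Comparison]\label{lem:step}
Let $\kappa\ge1$ be a number such that $0\preceq\bar P_j\preceq\kappa\bar M$ for all $j$ and all continuations of $h_t$. Put $\lambda=\sum_j\ell^j_t$.
\begin{enumerate}
\item[(a)] For every $b\in\R^{Nd_z}$, with $u=Bb$,
\[
b^\top\bA(t)b\ \ge\ \|b\|^2+|u|_Q^2+\frac\kappa2|u|_{\bar M}\big(|u|_{\bar M}-\sqrt\lambda\,\|b\|\big)\ \ge\ \Big(1-\frac{\kappa\lambda}8\Big)\|b\|^2 .
\]
\item[(b)] Suppose that $\bA(t)$ is invertible. For every $k\ge1$, every $i$ and every $\xi\in\R^{Nd_y+1}$, with $\xi'=\xi+B\bG(t)\xi$,
\[
\xi^\top\big(kM(t)-P_i(t)\big)\xi\ \ge\ (\nu(k)-1)\,|\xi'|_Q^2+\kappa^2\Big(\frac1\kappa-\frac1k-\frac{\ell_t}{\nu(k)}\Big)|\xi'|_{\bar M}^2 .
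\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) With $u_j=B^jb^j$ we have $b^\top\bA(t)b=\|b\|^2+|u|_Q^2+\sum_j\langle u_j,u\rangle_{\bar P_j}$. The matrix $\bar P_j-\frac\kappa2\bar M$ lies between $-\frac\kappa2\bar M$ and $\frac\kappa2\bar M$, so
\[
\langle u_j,u\rangle_{\bar P_j}\ge\frac\kappa2\big(\langle u_j,u\rangle_{\bar M}-|u_j|_{\bar M}|u|_{\bar M}\big).
\]
Summing over $j$ and using $\sum_j|u_j|_{\bar M}\le\sqrt\lambda\|b\|$ gives the first inequality. The second follows by minimizing over $|u|_{\bar M}$.

(b) Write $\mu=\mu(k)$ and $\nu=\nu(k)$. Let $b=\bG(t)\xi$, let $c$ be the minimizer in \eqref{eq:bellman}, and set
\[
\tilde\xi=\xi+Bc,\qquad d=b-c,\qquad u_j=B^jd^j,\qquad\text{so that}\quad\sum_ju_j=\xi'-\tilde\xi .
\]
The quantity to be bounded is
\[
\Delta=k\big(\|c\|^2+|\tilde\xi|_Q^2+|\tilde\xi|_{\bar M}^2\big)-\big(\|b^i\|^2+|\xi'|_Q^2+|\xi'|_{\bar P_i}^2\big).
\]
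Multiplying the $j$th equation of \eqref{eq:foc} by $d^{j\top}$ and summing gives
\[
0=\sum_jd^{j\top}b^j+\langle\xi'-\tilde\xi,\xi'\rangle_Q+\sum_j\langle u_j,\xi'\rangle_{\bar P_j}.
\]
Add $2\mu$ times this identity to $\Delta$. Then $\Delta=\Delta_1+\Delta_2+\Delta_3$, where the three terms collect the current error, the penalties and the future costs.

\emph{Current error.} Completing the square in $\tilde\xi$,
\[
\Delta_1=k|\tilde\xi|_Q^2-|\xi'|_Q^2+2\mu\langle\xi'-\tilde\xi,\xi'\rangle_Q\ge\Big(2\mu-1-\frac{\mu^2}k\Big)|\xi'|_Q^2=(\nu-1)|\xi'|_Q^2 .
\]

\emph{Penalties.} Here
\[
\Delta_2=\sum_j\big(k\|c^j\|^2+2\mu\,d^{j\top}(c^j+d^j)\big)-\|c^i+d^i\|^2 .
\]
Each term with $j\ne i$ is at least $\nu\|d^j\|^2$. The terms with index $i$ add up to
\[
(k-1)\|c^i\|^2+2(\mu-1)c^{i\top}d^i+(2\mu-1)\|d^i\|^2 .
\]
If $k\le2$, this equals $(k-1)\|c^i+d^i\|^2+\nu\|d^i\|^2$. If $k\ge2$, it is at least
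\[
\Big(3-\frac1{k-1}\Big)\|d^i\|^2\ge\Big(3-\frac3k\Big)\|d^i\|^2=\frac34\nu\|d^i\|^2 .
\]
So $\Delta_2\ge\sum_j\nu_j\|d^j\|^2$, where $\nu_i=\frac34\nu$ and $\nu_j=\nu$ for $j\ne i$.

\emph{Future costs.} Here
\[
\Delta_3=k|\tilde\xi|_{\bar M}^2-|\xi'|^2_{\bar P_i}+2\mu\sum_j\langle u_j,\xi'\rangle_{\bar P_j}.
\]
We have $k|\tilde\xi|_{\bar M}^2\ge2\kappa\langle\tilde\xi,\xi'\rangle_{\bar M}-\frac{\kappa^2}k|\xi'|_{\bar M}^2$ and $\bar P_i\preceq\kappa\bar M$. Substituting $\tilde\xi=\xi'-\sum_ju_j$,
\[
\Delta_3\ge\Big(\kappa-\frac{\kappa^2}k\Big)|\xi'|_{\bar M}^2+2\sum_j\langle u_j,\xi'\rangle_{\mu\bar P_j-\kappa\bar M}.
\]
Since $\mu\le2$, the matrix $\mu\bar P_j-\kappa\bar M$ lies between $-\kappa\bar M$ and $\kappa\bar M$. Therefore
\begin{align*}
\Delta_2+\Delta_3&\ge\Big(\kappa-\frac{\kappa^2}k\Big)|\xi'|_{\bar M}^2+\sum_j\Big(\nu_j\|d^j\|^2-2\kappa\sqrt{\ell^j_t}\,\|d^j\|\,|\xi'|_{\bar M}\Big)\\
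&\ge\kappa^2\Big(\frac1\kappa-\frac1k-\sum_j\frac{\ell^j_t}{\nu_j}\Big)|\xi'|_{\bar M}^2 .
\end{align*}
Finally, $\sum_j\ell^j_t/\nu_j=(\lambda+\frac13\ell^i_t)/\nu\le\ell_t/\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\kappa_t=K(L-\sum_{r<t}\ell_r)\in[1,K(L)]$. Since $\ell_t$ is a function of $h_t$, so are both $\kappa_t$ and $\kappa_{t+1}$. We prove by backward induction that $P_i(t)$ is defined and
\begin{equation}\label{eq:invariant}
0\preceq P_i(t)\preceq\kappa_tM(t),\qquad i=1,\dots,N.
\end{equation}
This is trivial for $t=T$. Assume it at $t+1$ and fix $h_t$. As $\alpha_j\le\bar\alpha$, Lemma~\ref{lem:step} applies with $\kappa=\kappa_{t+1}$. Take $k=\kappa_t\ge\kappa$. By \eqref{eq:Phi} and the monotonicity of $\nu$,
\begin{equation}\label{eq:budget}
\ell_t=\Phi(k)-\Phi(\kappa)\le\nu(k)\Big(\frac1\kappa-\frac1k\Big).
\end{equation}
In particular $\kappa\ell_t\le4$. Part (a) gives $b^\top\bA(t)b\ge\frac12\|b\|^2$, so $\bA(t)$ is invertible and $\|\bA(t)^{-1}\|\le2$. Thus $P_i(t)$ is defined, and it is positive semidefinite by \eqref{eq:riccati}. Part (b) and \eqref{eq:budget} give the upper bound in \eqref{eq:invariant}.

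The matrices $M(t)$ are bounded by Proposition~\ref{prop:planner}, so the system is solvable. Proposition~\ref{prop:dp} and \eqref{eq:invariant} give existence, uniqueness and the cost bound.

If $T=2$, then $\ell_1=0$, and the lemma with $\kappa=k=1$ gives $P_i(1)\preceq M(1)$. Part (a) with $\kappa=1$ then shows that $\bA(0)$ is invertible when $\sum_i\ell^i_0<8$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
\emph{Step 1: A family of games.} Fix $T\ge2$, $n\ge1$ and $\delta,\rho\in(0,1)$. For $0\le t\le T-2$, fix $\lambda_t\ge0$ and $s_t\in[0,1]$. Call agent $i$ \emph{far-sighted} if $e^{-\alpha_i}=\delta$, and \emph{short-sighted} if $\alpha_i=0$.

There are disjoint teams $\mathcal T_0,\dots,\mathcal T_{T-2}$, each with $n$ agents of either kind. There are two further agents, a far-sighted \emph{witness} and a short-sighted \emph{dummy}. Put $Z^i_t=\delta^{-t/2}$ if $i\in\mathcal T_t$, and $Z^i_t=0$ otherwise. For vectors $q_t,v_t\in\R^{\mathcal T_t}$ chosen below, the weights are as follows.
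\begin{itemize}
\item At a time $t\le T-2$, team $\mathcal T_t$ has weights $\delta^{t/2}q_t$. The other teams and the witness have weight zero.
\item At time $T-1$, each team $\mathcal T_t$ has weights $\delta^{(T-1)/2}v_t$, and the witness has weight $\delta^{(T-1)/2}$.
\item The dummy's weight always makes the total equal to $\eta$.
\end{itemize}

Call a state at time $t$ \emph{clean} if the dummy and all teams $\mathcal T_r$ with $r\ge t$ have zero predictions. A clean state is followed by a clean state, whatever the actions. Hence the values on clean states at time $t+1$ determine $\bA(t)$ and $\ell^i_t$. Outside the block of $\mathcal T_t$, the matrix $\bA(t)$ agrees with the identity.

Let $u_t\in\R^{\mathcal T_t}$ be the increment of the predictions of $\mathcal T_t$ at time $t$. Let $X_t$ be the witness's prediction plus $\sum_rv_r^\top(\hat Y^i_t)_{i\in\mathcal T_r}$. Then $X_{t+1}=X_t+v_t^\top u_t$. Agents with zero features choose zero. From a clean state, a far-sighted agent's cost $\delta^{-t}J_{i,t}$ is therefore
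\begin{equation}\label{eq:reduced}
\sum_{r=t}^{T-2}\big[(q_r^\top u_r)^2+(u^i_r)^2\big]+X_{T-1}^2,
\end{equation}
where $u^i_r=0$ for $i\notin\mathcal T_r$. For the planner, $(u^i_r)^2$ is replaced by $\|u_r\|^2$. For a short-sighted agent, the term of time $r$ is multiplied by $\delta^{r-t}$, the last term being that of time $T-1$.

This is a game with scalar state $X_t$, whose stage matrices are the team blocks of the $\bA(t)$. Its recursion also makes sense at $\delta=0$, and it is continuous in the parameters as long as the matrices being inverted are nonsingular.

\emph{Step 2: The weights and the leverage.} The planner's value in the reduced game is $m_tX_t^2$, where
\[
m_{T-1}=1,\qquad m_t=\frac{m_{t+1}}{1+m_{t+1}v_t^\top\Pi_tv_t},\qquad\Pi_t=(I+q_tq_t^\top)^{-1}.
\]
These numbers do not depend on $\delta$. Let $f,g\in\R^{\mathcal T_t}$ be the indicator vectors of the far-sighted and short-sighted halves, scaled to unit length. With $a_t=(1-s_t)/2$, choose backwards in time
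\[
v_t=\sqrt{\frac{\lambda_t}{m_{t+1}}}\big(\sqrt{a_t}\,f+\sqrt{1-a_t}\,g\big),\qquad
q_t=\sqrt{\frac{\rho}{1-\rho}}\big(\sqrt{1-a_t}\,f+\sqrt{a_t}\,g\big).
\]
For $i\in\mathcal T_t$ we have $\ell^i_t=\delta^{-1}\cdot\delta^{-t}\cdot\delta^{t+1}m_{t+1}(v^i_t)^2=m_{t+1}(v^i_t)^2$, and the other leverages vanish. Consequently
\begin{equation}\label{eq:exlev}
\sum_i\ell^i_t=\lambda_t,\qquad\Lambda\le\Big(1+\frac1{3n}\Big)\sum_t\lambda_t .
\end{equation}

\emph{Step 3: The equilibrium at $\delta=0$.} A far-sighted agent who does not move at or after time $t$ has a value $\kappa_tm_tX_t^2$, with $\kappa_{T-1}=1$. Write $v^F_t=ff^\top v_t$. The short-sighted agents ignore the future, so the first-order conditions for $\mathcal T_t$ are
\[
(I+q_tq_t^\top)u_t=-\kappa_{t+1}m_{t+1}v^F_tX_{t+1}.
\]
The stage matrix is $I+q_tq_t^\top+\kappa_{t+1}m_{t+1}v^F_tv_t^\top$. Since $\Pi_t=I-(1-\rho)q_tq_t^\top$,
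\begin{align*}
c_t&:=m_{t+1}v_t^\top\Pi_tv_t=\lambda_t\big(1-4\rho a_t(1-a_t)\big),\\
z_t&:=-m_{t+1}v_t^\top\Pi_tv^F_t=\lambda_ta_t\big(2\rho(1-a_t)-1\big).
\end{align*}
The matrix determinant lemma gives
\begin{equation}\label{eq:det}
\det\bA(t)=\frac{1-\kappa_{t+1}z_t}{1-\rho}.
\end{equation}
When this is nonzero, the first-order conditions give
\[
X_{t+1}=\frac{X_t}{1-\kappa_{t+1}z_t},\qquad
(q_t^\top u_t)^2=\kappa_{t+1}^2m_{t+1}\lambda_ta_t(1-a_t)\rho(1-\rho)X_{t+1}^2 .
\]
Using $\kappa_tm_tX_t^2=(q_t^\top u_t)^2+\kappa_{t+1}m_{t+1}X_{t+1}^2$, we obtain
\[
\kappa_t=\kappa_{t+1}\,\frac{(1+c_t)\big(1+\kappa_{t+1}\lambda_ta_t(1-a_t)\rho(1-\rho)\big)}{(1-\kappa_{t+1}z_t)^2}.
\]
This does not involve $n$. As $\rho\to1$ we have $c_t\to\lambda_ts_t^2$ and $z_t\to\lambda_ts_t(1-s_t)/2$. The recursion tends to $\kappa_t=\Psi(\kappa_{t+1},\lambda_t,s_t)$, where
\[
\Psi(\kappa,\lambda,s)=\frac{\kappa(1+\lambda s^2)}{\big(1-\frac12\kappa\lambda s(1-s)\big)^2}=\kappa+\lambda\kappa\big(s^2+\kappa s(1-s)\big)+O(\lambda^2).
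\]
The error term, as $\lambda\to0$, is uniform over $s\in[0,1]$ and bounded $\kappa$.

Let $s(\kappa)=1$ for $\kappa\le2$ and $s(\kappa)=\kappa/(2\kappa-2)$ for $\kappa\ge2$. Substitution gives
\[
\Psi(\kappa,\lambda,s(\kappa))=\kappa+\lambda\frac{\kappa^2}{\nu(\kappa)}+O(\lambda^2).
\]
By \eqref{eq:Phi}, $K$ solves $K'=K^2/\nu(K)$ with $K(0)=1$, and the right-hand side is locally Lipschitz. Fix $L'<\Lambda_\star$. By the convergence of Euler's method, the result of $J$ such steps with $\lambda=L'/J$, started from $\kappa=1$, tends to $K(L')$ as $J\to\infty$. For large $J$, all the quantities $1-\frac12\kappa\lambda s(1-s)$ along the way are positive.

\emph{Step 4: Conclusion.} In (i) and (ii) we first take $J$ large and fix the resulting values $s_t$. We then take $\rho$ close to $1$, and finally $\delta>0$ small.

For (i), choose $0<L'<L$ and $n$ with $(1+\frac1{3n})L'\le L$, and let $T=J+1$. Then $\Lambda\le L$ by \eqref{eq:exlev}. Start with the witness at $1$ and all other agents at $0$. By Step 3 and continuity, the ratio of the witness's cost to the planner's is arbitrarily close to $K(L')$. Now let $L'\uparrow L$. The matching upper bound is Theorem~\ref{thm:main}.

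For (ii), note that $K(L')\to\infty$ as $L'\uparrow\Lambda_\star$. So we can choose $L'<\Lambda_\star$ and $n$ with
\[
\Big(1+\frac1{3n}\Big)(L'+\bar\lambda)\le L,\qquad\bar\lambda=\frac9{K(L')}.
\]
Let $T=J+2$, use the Euler steps at times $1,\dots,J$, and put $s_0=\frac12$. If $\lambda_0=\bar\lambda$, then $\kappa_1z_0$ is arbitrarily close to $9/8$, so \eqref{eq:det} is negative at $t=0$. Fix $\delta>0$ so small that $\det\bA(0)$ remains negative and $\bA(t)$ remains invertible for $t\ge1$. The latter matrices do not depend on $\lambda_0$. For $\lambda_0=0$ the stage matrix at time $0$ is $I+q_0q_0^\top$, whose determinant is positive. Hence $\bA(0)$ is singular for some $\lambda_0\in(0,\bar\lambda)$. That game has $\Lambda\le L$ by \eqref{eq:exlev}, and no equilibrium by Proposition~\ref{prop:dp}(ii).

For (iii), repeat the last argument with $T=2$, $\kappa_1=1$ and $\bar\lambda=L>8$.
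\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}\label{s:fixedproof}

\begin{proof}
The last row of $B_t$ is zero, so $\bA(t)$ and the upper-left $Nd_y\times Nd_y$ block of $P_i(t)$ do not depend on the targets. With bounded features, a uniform bound on each $\bA(t)^{-1}$ makes every $P_i(t)$ bounded. With memoryless data, invertibility is enough. We may therefore assume $y\equiv0$.

For fixed weights, let $X=\sum_jw^j\hat Y^j$, $U^i_t=w^iZ^i_t/\sqrt{\gamma_i}$ and $U_t=[U^1_t,\dots,U^N_t]$. Then $Q_t=Q$ is constant, $\xi^\top Q\xi=\|X\|^2$, and $X_{t+1}=X_t+U_tb_t$.

\emph{Case (i).} Suppose that $P_i(t+1)=p_iQ$, with bounded scalars $p_i\ge0$. Put $r_i=1+e^{\alpha_i}\E_t[p_i]$ and $D=\diag(r_1I,\dots,r_NI)$. Either the $p_i$ are deterministic or $U_t$ is a function of $h_t$. In both cases
\[
\bA(t)=D\big(D^{-1}+\E_t[U_t^\top U_t]\big),\qquad\bC(t)\xi=D\,\E_t[U_t^\top]X .
\]
So $\bA(t)$ is invertible, and $\|\bA(t)^{-1}\|\le\max_ir_i$. The action and the next mixture are linear in the scalar $X$. Hence $P_i(t)$ is again a bounded nonnegative multiple of $Q$, which closes the induction.

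\emph{Case (ii).} Since $U_tU_t^\top=\sum_iS^i_t\succeq\sigma I$, the planner can set the mixture to zero in one step at cost at most $\|X\|^2/\sigma$, and then do nothing. Thus
\[
\bar M\preceq\frac{e^{\bar\alpha}}\sigma Q,\qquad
\ell_t\le\frac{4e^{\bar\alpha}}{3\sigma}\sum_i\|S^i_t\|,\qquad\text{and so}\qquad
\ell_t\bar M\preceq\tfrac49Q .
\]
Suppose that $P_i(t+1)\preceq2M(t+1)$ for all $i$. Lemma~\ref{lem:step}(a) with $\kappa=2$ gives
\[
b^\top\bA(t)b\ge\|b\|^2+|u|_Q^2-\tfrac23\|b\|\,|u|_Q\ge\tfrac89\|b\|^2 .
\]
Part (b) with $\kappa=k=2$ gives $\xi^\top(2M(t)-P_i(t))\xi\ge|\xi'|_Q^2-2\ell_t|\xi'|_{\bar M}^2\ge0$. This closes the induction.

\emph{The converse.} We use two observations about deterministic games. The features in them have at most one nonzero column.
\begin{enumerate}
\item[(O1)] Suppose that agents $i=1,2$ pay $p_i\|X\|^2$ for the mixture after a step, where $p_i>0$, and that only agent $1$ moves. Let $\varepsilon\in(0,1)$, and let its action $b$ add $\sqrt{(\varepsilon^{-1}-1)/p_1}\,b$ to the first coordinate $X^{(1)}$. Its optimal action multiplies $X^{(1)}$ by $\varepsilon$. Before the step, agent $i$ therefore has value
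\[
p_i\Big(\varepsilon^i(X^{(1)})^2+\sum_{k\ge2}(X^{(k)})^2\Big).
\]
\item[(O2)] Suppose that only agents $1,2$ move at time $t$, and that the nonzero column of $B^i_t$ is $\sqrt a\,g_i$. Then $\det\bA(t)=\det(I_2+aH)$, where $H_{ij}=g_i^\top R_i(t)g_j$. If $\det H<0$, this vanishes for some $a>0$.
\end{enumerate}

If the weights are not constant, let $t$ be the last time with $w_t\neq w_{t+1}$. Otherwise let $t=0$. Use (O1) at time $t+1$, (O2) at time $t$, and zero features at all other times. The weights are constant from time $t+1$ on, so (O1) applies with $p_i=\sum_{s=t+1}^{T-1}e^{\alpha_i(s-t-1)}$. Put $c_i=e^{\alpha_i}p_i$.

In the non-constant case, write $u=w_t$ and $v=w_{t+1}$. These are distinct positive vectors with equal sums, so we may label the agents at the outset so that $u_1>v_1$ and $u_2<v_2$. Let $g_i$ be the unit vector of the first coordinate of $\hat Y^i$. Then $H_{ij}=u_iu_j+c_i\varepsilon^iv_iv_j$, and
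\[
\det H=(u_1v_2-u_2v_1)(c_2\varepsilon^2u_1v_2-c_1\varepsilon u_2v_1),
\]
which is negative for small $\varepsilon$.

In the constant case $d_y\ge2$. On the first two coordinates of the mixture, $R_i(0)$ is the form $(1+c_i)\diag(\phi_i,1)$, where $\phi_i=(1+c_i\varepsilon^i)/(1+c_i)$. As polynomials in $\varepsilon$, $\phi_1$ and $\phi_2$ have different degrees, so we can choose $\varepsilon$ with $\phi_1\ne\phi_2$. Let $g_1$ and $g_2$ move the mixture by $(1,1)$ and $(\tau,1)$. Then
\begin{equation}\label{eq:detH}
\det H=(1+c_1)(1+c_2)(\phi_1-\tau\phi_2)(1-\tau),
\end{equation}
which is negative for $\tau$ strictly between $1$ and $\phi_1/\phi_2$.

In both cases (O2) gives a singular $\bA(t)$, and Proposition~\ref{prop:dp}(ii) applies.
\end{proof}

\subsection{Proof of Proposition \ref{prop:T2}}

\begin{proof}
Let $y\equiv0$, and give agent $3$ zero features. During the last $\lfloor T/2\rfloor$ steps, all features vanish and $w_t=(\frac12,\frac12,0)$. Before then, $w_t=(0,0,1)$. Up to terms they cannot influence, agents $1$ and $2$ pay their ridge penalties and the terminal cost $p_0\|X\|^2$, where
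\[
X=\hat Y^1+\hat Y^2,\qquad p_0=\tfrac14\lfloor T/2\rfloor\ge T/12 .
\]
They control $X_{t+1}=X_t+U^1_tb^1_t+U^2_tb^2_t$, and we may choose any matrices $U^i_t=Z^i_t/\sqrt\gamma$ with $\|U^i_t\|^2\le1/\gamma$.

We construct the first part of the window backwards in time, using two facts. First, if only one agent moves for $k$ consecutive steps, with matrix $U/\sqrt k$, then it solves a control problem and spreads its action evenly. The stage matrices are positive definite, and both agents' values are those of a single move with matrix $U$. So any such \emph{solo move} can be realized in $\lceil\gamma\|U\|^2\rceil$ steps. Second, if all earlier features have their range in a subspace, then the earlier stage matrices depend only on the restrictions of the current values to that subspace.

\emph{Doubling both values.} Suppose that both values equal $p\|X\|^2$ on $\R^2\oplus\R^2$. On the first plane, prepend a solo move of agent $1$ with $U=5p^{-1/2}(1,0)^\top$. By (O1) in Appendix~\ref{s:fixedproof}, the two values on that plane become
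\begin{equation}\label{eq:aniso}
p\diag(26^{-1},1)\qquad\text{and}\qquad p\diag(26^{-2},1).
\end{equation}
Next prepend a solo move of agent $2$ with $U=p^{-1/2}(26,1)^\top$. From $X=(0,1)$, the action $\sqrt p\,x$ costs agent $2$ the amount $p(2x^2+(1+x)^2)$. It chooses $x=-\frac13$, which leads to $X=(-\frac{26}3,\frac23)$. The values at $(0,1)$ are therefore $\frac{10}3p$ for agent $1$ and $\frac23p$ for agent $2$.

Now prepend the same two moves on the second plane, with the roles exchanged. The values remain block diagonal. At the unit vector $(0,1,0,1)/\sqrt2$, both equal $\frac12(\frac{10}3+\frac23)p=2p$. Performing this simultaneously on $m$ orthogonal copies turns the common value $p\|X\|^2$ on a space of dimension $4m$ into the common value $2p\|X\|^2$ on a subspace of dimension $m$. It takes at most $2(25+677)\gamma/p+4$ steps.

\emph{The singular step.} On a plane where both values are $p\|X\|^2$, prepend the move that gives \eqref{eq:aniso}. Then prepend one step with $U^1=\sqrt{a/p}\,(1,1)^\top$ and $U^2=\sqrt{a/p}\,(2,1)^\top$. The matrix $H$ in (O2) does not depend on $p$. As in \eqref{eq:detH}, its determinant is $(26^{-1}-2\cdot26^{-2})(1-2)<0$. So this step is singular when $a$ equals an absolute constant $a_\star>0$. Let $C=\max\{25,5a_\star\}$. If $p\ge C\gamma$, these two steps respect the bound on the features.

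\emph{Counting.} Let $r\ge0$ be the least integer with $2^rp_0\ge C\gamma$. Then $r\le C\gamma/p_0$. Take $d_y=d_z=2\cdot4^r$, double $r$ times, and prepend the two steps just described. The number of steps used is at most
\[
(2808+4C)\frac{\gamma}{p_0}+2\le12c(2808+4C)T+2 .
\]
For a small absolute $c$ and $T\ge8$, this is at most $T/2$. Fill the remaining steps with zero features. Finally, $2^r\le\max\{1,2C\gamma/p_0\}=O(T)$, so $d_y=O(T^2)$. Proposition~\ref{prop:dp}(ii) completes the proof.
\end{proof}

\subsection{Proofs of Corollaries}

\begin{proof}[Proof of Corollaries~\ref{cor:explicit} and \ref{cor:esn}]
The $i$th diagonal block of $Q_s$ is $(w^i_s)^2I$. By Proposition~\ref{prop:planner},
\[
\ell^i_t\le\frac{\zeta^2}\gamma\sum_{s=t+1}^{T-1}e^{\bar\alpha(s-t)}(w^i_s)^2 .
\]
Sum over $i$ and $t$, and use $\ell_t\le\frac43\sum_i\ell^i_t$, to get \eqref{eq:explicit}. If the entries of $Z^i_t$ lie in $[-1,1]$, we may take $\zeta^2=d_yd_z$, which gives Corollary~\ref{cor:esn}.
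\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Put $\tau=\theta^{-1/2}$, so that $B_t=\tau B^0_t$ with $B_t^0$ independent of $\tau$. Suppose that the $P_i(t+1)$ are deterministic rational functions of $\tau$ with no pole at $0$. The expectations in Table~\ref{tab:matrices} and \eqref{eq:riccati} involve only finitely many moments of $(B^0_t,Q_t)$, which are finite and do not depend on the history. So $\bA(t)$ is rational in $\tau$, and it equals $I$ at $\tau=0$. Its determinant therefore has finitely many zeros, and $P_i(t)$ is again rational with no pole at $0$. Backward induction excludes finitely many values of $\tau$ in total. For all others, Proposition~\ref{prop:dp}(i) applies.
\end{proof}

\end{document}
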